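\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\endmark{~\rule[-1pt]{5pt}{5pt}\par\medskip}
\newenvironment{proofof}[1]{\smallskip\noindent{\it Proof of #1:}}{\hfill\endmark}
\newenvironment{proofhere}{\noindent{\it Proof:}}{\hfill\endmark}

\begin{document}
\allowdisplaybreaks

\title{Approximate domain optimization of concave criteria with a dimension-free number of evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
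We prove that, for any concave criterion on any convex body, a point at least as good as all but a fraction $\alpha$ of the domain can be found with high confidence using a number of evaluations which is polynomial in $\log(1/\alpha)$ and independent of the dimension. Volume may be replaced by any log-concave distribution. If evaluations are exact, comparisons suffice and the criterion need only be explicitly quasi-concave. For concave expected-value criteria with sub-Gaussian noise, the cost is also dimension-free and grows as $\epsilon^{-2}$ in the value imprecision $\epsilon$. Only evaluations are counted, the polynomials have high degree, and the proof uses the recently established Kannan--Lov\'asz--Simonovits inequality. In contrast, we show that on some domains a search subspace chosen in advance needs dimension superpolynomial in $\log(1/\alpha)$, even for linear criteria.
\end{abstract}

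\section{Introduction}\label{sec:intro}

Any optimization problem on a bounded domain can be attacked by drawing points at random and keeping the best. About $1/\alpha$ draws give a point which is beaten on at most a fraction $\alpha$ of the domain, however many variables the problem has. This indifference to the dimension underlies the randomized approach to control design \cite{Vid,TCD}. Its price is that each further decimal digit of $\alpha$ multiplies the cost by ten.

Lecchini-Visintini, Lygeros and Maciejowski \cite{LLM} called such a point, with a tolerance $\epsilon$ on its value, an ``approximate domain optimizer''. They showed that the equilibrium distribution of simulated annealing concentrates on these points once the inverse temperature is of order $\epsilon^{-1}\log(1/\alpha)$. This led them to look for Markov chain Monte Carlo (MCMC) algorithms whose whole cost is polynomial in $1/\epsilon$ and $\log(1/\alpha)$, although their general convergence bound is exponential in these quantities.

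Such algorithms need some structure, since locating a hidden set of relative volume $2\alpha$ takes of the order of $1/\alpha$ evaluations. Concavity is the natural candidate. However, the known derivative-free methods for general concave criteria, including simulated annealing, have bounds which grow polynomially with the dimension $n$. This is so both for exact evaluations \cite{NY,Pro,KV,LSV} and for noisy ones \cite{AFHKR,BLNR,Car,Cubic}. Even a single finite-difference gradient takes $n+1$ evaluations. Milder dependence on $n$ is known under additional hypotheses, such as a low-dimensional active subspace \cite{REMBO,GLD}.

In this paper we show that concavity alone gives both advantages. We construct a Markov chain which finds an approximate domain optimizer with a number of evaluations polynomial in $\log(1/\alpha)$. The bound does not contain $n$, not even inside a logarithm. It contains no Lipschitz constant, no bound on the range of the criterion and no parameter of the domain. With exact evaluations we obtain $\epsilon=0$, from comparisons only, for the larger class of explicitly quasi-concave criteria. With sub-Gaussian noise on a concave criterion we obtain the optimal rate $\epsilon^{-2}$. We also prove that random embeddings, which confine the search to one subspace drawn in advance \cite{REMBO,CMO}, cannot reduce the problem to dimension polynomial in $\log(1/\alpha)$ on all domains.

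Our construction has two sources. The first is stochastic search. As in M\"uller's algorithm \cite{Mul}, studied in \cite{LLM}, a proposal is accepted or rejected on the basis of a batch of simulations. As in evolution strategies \cite{IGO}, the state is a search distribution and is driven by rankings. The second source is high-dimensional convex geometry. Our proposal is a step of Eldan's stochastic localization \cite{Eld}, in its Gaussian observation form \cite{EM}. The analysis rests on the Kannan--Lov\'asz--Simonovits (KLS) inequality \cite{KLS}, proved in a recent preprint of Bizeul, Klartag and Lehec \cite{BKL} using a criterion of Song and Zhang; see also \cite{BK}. The result is a statement about the number of evaluations. Its exponents are large, and we do not offer the algorithm as a practical method.

Section \ref{sec:opt} fixes the assumptions and the notion of solution. Section \ref{sec:main} gives the algorithm and the main results, and Section \ref{sec:conv} explains why the chain converges. Section \ref{sec:ex} contains examples. Section \ref{sec:comp} compares the bounds with those of other methods and gives the lower bound for random embeddings. Section \ref{sec:end} concludes. The proofs are collected in the Appendix.

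\section{Approximate optimizers}\label{sec:opt}

We wish to maximize a Borel function $U:\Theta\to\R$, with $\Theta\subseteq\R^n$. The size of subsets of $\Theta$ is measured by a known reference distribution $\mu$.\smallskip

\begin{assumption}\label{as:1}
$\Theta$ is convex, and $\mu$ is a probability distribution on $\Theta$ with a log-concave density on $\R^n$. An evaluation at $\theta$ reports a number within $\eta$ of $U(\theta)$, where $\eta\ge0$ is known. The report may be random, in which case it is drawn afresh from a distribution depending only on $\theta$.
\end{assumption}\smallskip

The main example is the uniform distribution on a convex body. Exact evaluation corresponds to $\eta=0$. A positive $\eta$ accounts for a deterministic perturbation of the criterion, or for the error of a Monte Carlo average.\smallskip

\begin{assumption}\label{as:2}
One of the following holds.
\begin{itemize}
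\item[(a)] $U$ is concave.
\item[(b)] $\eta=0$ and $U$ is explicitly quasi-concave: for $0<\lambda<1$,
$$U((1-\lambda)\theta+\lambda\theta')\ge\min\{U(\theta),U(\theta')\},$$
with strict inequality whenever $U(\theta)\ne U(\theta')$.
\end{itemize}
\end{assumption}\smallskip

The following notion was introduced in \cite{LLM} for uniform $\mu$, after Vidyasagar \cite{Vid}.\smallskip

\begin{definition}\label{def:1}
Let $\epsilon\ge0$ and $\alpha\in(0,1)$. A point $\theta\in\Theta$ is an approximate domain optimizer with value imprecision $\epsilon$ and residual domain $\alpha$ if $\mu(U>U(\theta)+\epsilon)\le\alpha$. The set of these points is denoted by $\Theta(\epsilon,\alpha)$.
\end{definition}\smallskip

It is convenient to work with the quantile
$$q_\alpha:=\sup\{t:\mu(U\ge t)\ge\alpha\}.$$
It satisfies $\mu(U>q_\alpha)\le\alpha\le\mu(U\ge q_\alpha)$. In particular, $U(\theta)\ge q_\alpha-\epsilon$ implies $\theta\in\Theta(\epsilon,\alpha)$. If the points within $\epsilon$ of $\sup U$ have measure at least $\alpha$, then such a $\theta$ is also within $2\epsilon$ of $\sup U$. In the terminology of \cite{LLM}, it is an approximate value optimizer.

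\section{Optimization with a chain of distributions: finite-time guarantees}\label{sec:main}

The state of our chain is a log-concave distribution $\nu$ on $\Theta$, initially $\mu$. At each step we use affine coordinates in which $\nu$ is isotropic, that is, has mean zero and identity covariance. The proposed state is
\begin{equation}\label{eq:prop}
\nu_Y(dx)\propto e^{\ip{Y}{x}-\tau|x|^2/2}\,\nu(dx),\qquad Y=\tau X+\sqrt{\tau}\,g,
\end{equation}
where $X\sim\nu$ and $g$ is an independent standard Gaussian vector. Thus $\nu_Y$ is the conditional distribution of $X$ given $Y$, and it is again log-concave.

The proposal is judged by a series of \emph{matches}. A match compares two averages of $N$ samples, where a single sample in the first average comes from $\nu_Y$ and all the others come from $\nu$. Each average is scored by solving a small auxiliary problem on the simplex
$$\Delta:=\Big\{a\in\R^k: a_i\ge0,\ \textstyle\sum_i a_i\le1\Big\}.$$
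Fig.~\ref{fig:alg} gives the details, with $B$ denoting the Euclidean unit ball. Algorithm I solves the auxiliary problem. It is a version of the pyramid method of Nemirovski and Yudin \cite[Ch.~9]{NY}; see also \cite{AFHKR}. Algorithm II is the chain. The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
L=10\log(2/\alpha)+C_0,\qquad k=\lceil C_1L^2\log L\rceil,\qquad N=\lceil C_1L^4\rceil,\\
\gamma=C_2L^2\sqrt N,\qquad \tau=\frac{1}{C_3L^6},\qquad M=\lceil400\gamma^2\log L\rceil,\qquad T=\Big\lceil\frac1{\tau L}\Big\rceil,
\end{gathered}
\end{equation}
where $C_1,C_2,C_3,C_0$ are sufficiently large absolute constants, chosen in this order.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\columnwidth}\renewcommand{\baselinestretch}{1}\small
{\bf Algorithm I} (auxiliary problem). Input: a criterion $V$ on $\Delta$.

Put $b=1/(4k)$ and $\kappa=1/(16k^3)$. Evaluate $V$ at $0$ and start from the ellipsoid $B\supseteq\Delta$. Repeat the following $\lceil C_1k^2L\rceil$ times, each time in coordinates in which the current ellipsoid is $B$.
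\begin{enumerate}
\item If $bB\not\subseteq\Delta$, choose a unit vector $\omega$ with $\ip{\omega}{a}\le b$ on $\Delta$, and go to 4).
\item Evaluate $V$ at the $2k$ points $\pm be_i$. Let $p$ be one with the lowest report.
\item Evaluate $V$ at the points $(1-\kappa)p\pm\sqrt\kappa\,|p|f_i$, where $(f_i)$ is an orthonormal basis of $p^\perp$. If a report is lower than that of $p$ by more than $2\eta$, replace $p$ by that point and repeat 3). Otherwise put $\omega=p/|p|$.
\item Pass to the smallest ellipsoid containing $\{a\in B:\ip{\omega}{a}\le1/(2k)\}$.
\end{enumerate}
Return the highest report obtained.

\medskip
{\bf Algorithm II} (the chain). Start from $\nu=\mu$. Repeat the following $T$ times, each time in coordinates in which $\nu$ is isotropic.
\begin{enumerate}
\item Draw $Y$ and form the proposal $\nu_Y$ as in (\ref{eq:prop}).
\item Play $M$ independent matches. In each match:
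\begin{itemize}
\item draw independently $X_1\sim\nu_Y$ and $X_2,\dots,X_N,\tilde X_1,\dots,\tilde X_N,Z_1,\dots,Z_k\sim\nu$;
\item put $\bar X=\frac1N\sum_iX_i$ and $z(a)=\sum_ia_iZ_i$;
\item let $F$ be the output of Algorithm I for $V(a)=U\big(\frac12(\bar X+z(a))\big)$;
\item obtain $\tilde F$ in the same way, with $\frac1N\sum_i\tilde X_i$ in place of $\bar X$;
\item record $\xi=\operatorname{sign}(F-\tilde F)\in\{-1,0,1\}$.
\end{itemize}
\item Let $\bar\xi$ be the average outcome. Replace $\nu$ by $\nu_Y$ with probability $\frac12+\gamma\bar\xi$, clipped to $[0,1]$.
\end{enumerate}
Return the evaluated point of $\Theta$ with the highest report.
\end{minipage}}
\caption{The auxiliary solver and the Markov chain.}\label{fig:alg}
\end{figure}

Our main result is the following.\smallskip

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\alpha,\rho\in(0,1)$. Run Algorithm II independently $\lceil\log_4\frac1{1-\rho}\rceil$ times, and let $\hat\theta$ be the output with the highest report. Then the number of evaluations is at most
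\begin{equation}\label{eq:count}
C\log^{27}\frac2\alpha\;\log\frac2{1-\rho},
\end{equation}
and with probability at least $\rho$,
\begin{equation}\label{eq:value}
U(\hat\theta)\ge q_\alpha-C\eta\log^{14}\frac2\alpha .
\end{equation}
If $\eta=0$, the reports are used only through comparisons, and $\hat\theta\in\Theta(0,\alpha)$ with probability at least $\rho$.
\end{theorem}\smallskip

The remaining operations do not involve $U$. Apart from the linear algebra, they consist of sampling from explicit log-concave distributions and computing their means and covariances. These are the standard tasks of log-concave MCMC \cite{LV}. We assume that they are carried out exactly, and we do not count their cost, which does depend on $n$.

Consider next an expected-value criterion
\begin{equation}\label{eq:ev}
U(\theta)=\int\varphi(x,\theta)\,P(dx;\theta),
\end{equation}
for which one can simulate independent copies of $\varphi(x,\theta)$ at any chosen $\theta$. The distribution of $x$ may depend on $\theta$, and $\varphi(x,\cdot)$ need not be concave.\smallskip

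\begin{corollary}\label{cor:noise}
Let $\Theta$ and $\mu$ be as in Assumption \ref{as:1}. Let $U$ in (\ref{eq:ev}) be concave, and suppose that $\E\, e^{t(\varphi(x,\theta)-U(\theta))}\le e^{\sigma^2t^2/2}$ for all $t$ and $\theta$, with $\sigma$ known. For $\epsilon>0$ and $\alpha,\rho\in(0,1)$, a point with $U(\hat\theta)\ge q_\alpha-\epsilon$ can be found with probability at least $\rho$ from at most
$$C\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\log^{56}\frac2\alpha\;\log^2\frac2{1-\rho}$$
simulations, where $C$ is an absolute constant.
\end{corollary}\smallskip

Three examples on $\Theta=[0,1]$ indicate what cannot be improved. For $\alpha\le1/8$ the criteria $\pm4\epsilon\theta$ have disjoint sets $\Theta(\epsilon,\alpha)$, so Gaussian noise forces of the order of $\sigma^2/\epsilon^2$ simulations. For $-|\theta-\theta^*|$ one must locate $\theta^*$ to within $\alpha$, which takes of the order of $\log(1/\alpha)$ comparisons. Finally, the indicator of a hidden interval of length $2\alpha$ is quasi-concave, so the strict inequality in Assumption \ref{as:2}(b) cannot be dropped.

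The guarantee can also be expressed as a comparison with an arbitrary target distribution.\smallskip

\begin{corollary}\label{cor:kl}
Let Assumptions \ref{as:1} and \ref{as:2}(a) hold. Let $\pi$ have relative entropy at most $D$ with respect to $\mu$, and let $U$ be $\pi$-integrable. For $\alpha=\frac14e^{-2D}$ we have $q_\alpha\ge\int U\,d\pi$. Hence Theorem \ref{thm:main} and Corollary \ref{cor:noise} hold with $\int U\,d\pi$ in place of $q_\alpha$ and $1+D$ in place of $\log(2/\alpha)$.
\end{corollary}\smallskip

For $U$ with values in $[0,1]$, the annealing distribution $\pi\propto(U+\delta)^J\mu$ of \cite{LLM} admits $D=J\log\frac{1+\delta}\delta$. The general bound on the number of iterations in \cite{LLM} is proportional to $e^D$. For concave criteria, the mean performance of this distribution is therefore attained at a cost polynomial in $D$.

\section{Convergence}\label{sec:conv}

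Throughout this section Assumptions \ref{as:1} and \ref{as:2} hold. Fix a compact convex set $K\subseteq\{U\ge q_\alpha\}$ with $\mu(K)\ge\alpha/2$. Such a set exists because $\{U\ge q_\alpha\}$ is convex. We show that $\log\nu(K)$ drifts upwards until the matches start to produce good points. We begin with the guarantee for the auxiliary solver.\smallskip

\begin{proposition}\label{prop:inner}
Let $V$ satisfy Assumption \ref{as:2} on $\Delta$ and be evaluated with error at most $\eta$. Put $\eta_1:=257k^{9/2}\eta$. Algorithm I makes $O(k^6L\log k)$ evaluations. Every translate of $e^{-3L}\Delta$ contained in $\Delta$ has a point $a$ with $V(a)\le F+\eta_1$, where $F$ is the output.
\end{proposition}\smallskip

Put $q':=q_\alpha-N(\eta+\eta_1)$. We call a state $\nu$ \emph{active} if
$$\nu(K)\ge e^{-L}\qquad\mbox{and}\qquad P(\tilde F\ge q')<L^{-2},$$
where $\tilde F$ is the second score in a match played from $\nu$. In isotropic coordinates for $\nu$, let $u$ be the mean of $\nu(\,\cdot\mid K)$. This is the unknown direction in which the search distribution should move.

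The set $K$ may be exponentially thin in some directions. The ranking of nearby points is then decided by those directions and says little about $u$. The auxiliary optimization removes this difficulty, because it compensates for every displacement in a ball of constant radius.\smallskip

\begin{proposition}\label{prop:hull}
There is an absolute constant $r>0$ such that, if $\nu(K)\ge e^{-L}$, then with probability at least $1-L^{-2}$ the points $Z_1,\dots,Z_k$ have the following property. For every $d\in3rB$, the set $\{a\in\Delta:z(a)+u+d\in K\}$ contains a translate of $e^{-2L}\Delta$.
\end{proposition}\smallskip

It follows that the level sets of the score behave like Lipschitz graphs in the direction $u$. Averaging $N$ samples converts this geometric property into a correlation. Let $s(x):=\E[\xi\mid X_1=x]$ be the expected outcome of a match in which the first sample is $x$.\smallskip

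\begin{proposition}\label{prop:score}
If $\nu$ is active and $X\sim\nu$, then for an absolute constant $c>0$,
$$\E s(X)=0,\qquad \E s(X)^2\le\frac1N,\qquad \E\big[s(X)\ip uX\big]\ge\frac c{\sqrt N}.$$
\end{proposition}\smallskip

A proposal accepted blindly lowers $\log\nu(K)$ by at most $O(\tau L^2)$ on average, although it perturbs all $n$ coordinates. The acceptance rule gains at least a constant times $\gamma\tau/\sqrt N$, which is the larger amount.\smallskip

\begin{proposition}\label{prop:drift}
If $\nu$ is active and $\nu^+$ is the next state of Algorithm II, then
$$\E\log\nu^+(K)\ge\log\nu(K)+\tau L^2 .$$
\end{proposition}\smallskip

Since $\log\nu(K)$ starts above $-L/10$ and cannot exceed $0$, the chain is unlikely to stay active for $T$ steps. Theorem \ref{thm:main} then follows from a stopping argument.

\section{Examples}\label{sec:ex}

{\it Unknown constraints.} Suppose that a concave $U_0$ is to be maximized subject to $U_1\ge0$, where $U_1$ is concave, and that both are available only through exact evaluations. Put $U=e^{U_0}$ where $U_1\ge0$, and $U=U_1$ elsewhere. This criterion is in general discontinuous, but it satisfies Assumption \ref{as:2}(b). If the feasible points with $U_0\ge t$ have measure at least $\alpha$, then Theorem \ref{thm:main} finds one of them with probability at least $\rho$. No feasible starting point is needed.

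{\it Variables of unequal importance.} Let $\mu$ be uniform on $[0,1]^n$, and let $U$ be concave with
$$|U(\theta)-U(\theta')|\le\sum_iw_i|\theta_i-\theta_i'|,$$
where the weights are an unknown permutation of $2^{-1},\dots,2^{-n}$. Let $\epsilon\in(0,1)$ and $j=\lceil\log_2(2/\epsilon)\rceil$. A point which is within $\epsilon/2$ of a maximizer in the $\min\{j,n\}$ heaviest coordinates has value at least $\max U-\epsilon$. We may therefore take $\alpha=(\epsilon/2)^j$. An approximate value optimizer is then obtained from a number of exact evaluations polynomial in $\log(2/\epsilon)$, uniformly in $n$.

\section{Comparison with other approaches to derivative-free optimization}\label{sec:comp}

Table \ref{tab:1} lists representative bounds. The first two rows apply to multimodal criteria, whereas our results need Assumption \ref{as:2}. The next three rows concern approximate value optimizers, which is a stronger goal. For that goal a polynomial dependence on $n$ is unavoidable in general, for instance with noisy evaluations \cite{Sha}, and the best exponent is still being lowered \cite{Cubic}. We do not improve these worst-case bounds. Our results show that the dimension ceases to matter when accuracy is measured by the residual domain.

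\begin{table}[t]
\caption{Growth of the number of evaluations or simulations at fixed confidence. The symbol $\tilde O$ hides logarithmic factors, including those in the geometric parameters.}\label{tab:1}
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Method & Criterion & Optimizer & Cost\\
\midrule
Independent sampling \cite{Vid} & bounded, noisy & domain & $\alpha^{-1}\epsilon^{-2}\log(1/\alpha)$\\
MCMC, uniform proposals, fixed $\delta$ \cite{LLM} & bounded, noisy & domain & $(1/\alpha)^{O(1/\epsilon)}$\\
\midrule
Cutting planes \cite{Pro,LSV} & concave, exact & value & $\tilde O(n^2)$\\
Simulated annealing \cite{BLNR} & concave, noisy & value & $\tilde O(n^{7.5}\epsilon^{-2})$\\
Center of gravity \cite{Car} & concave, noisy & value & $\tilde O(n^{4}\epsilon^{-2})$\\
\midrule
Theorem \ref{thm:main} & explicitly quasi-concave, exact & domain, $\epsilon=0$ & $\log^{O(1)}(1/\alpha)$\\
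Corollary \ref{cor:noise} & concave, noisy & domain & $\epsilon^{-2}\log^{O(1)}(1/\alpha)$\\
\bottomrule
\end{tabular}
\end{table}

Algorithm II solves a sequence of low-dimensional problems, chosen adaptively. The method of random embeddings \cite{REMBO,CMO} is simpler: in its basic form one draws a subspace without reference to $U$ and optimizes within it. One might hope to obtain Theorem \ref{thm:main} in this way, by tailoring the distribution of the subspace to the domain. The next result shows that the subspace would have to be too large.\smallskip

\begin{theorem}\label{thm:sections}
There is an absolute constant $c>0$ such that, for every sufficiently small $\alpha$, there are a dimension $n$, a centrally symmetric polytope $\Theta\subset\R^n$ with uniform $\mu$, and a random linear criterion $U$ with the following property. Every affine subspace of dimension at most
$$\exp\big(c\log^{1/4}(1/\alpha)\big)$$
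meets $\Theta(0,\alpha)$ with probability at most $1/10$.
\end{theorem}\smallskip

By averaging, any random subspace of this dimension, chosen independently of $U$, fails with probability at least $9/10$ on some linear criterion. The same applies to any collection of subspaces chosen in advance whose affine hull has at most this dimension. On the same domains, Algorithm II succeeds within the bound (\ref{eq:count}).

\section{Conclusions}\label{sec:end}

For concave criteria on convex domains, the growth rates sought in \cite{LLM} are attainable. An approximate domain optimizer can be found with a number of simulations polynomial in $\log(1/\alpha)$, quadratic in $1/\epsilon$ and independent of the dimension. The algorithm cools a search distribution by random localization, and on general domains it cannot be replaced by one embedding of comparable dimension. We have made no attempt to optimize the exponents. The true power of $\log(1/\alpha)$ remains open, as does the design of a practical method with the same guarantee.

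\appendix

Below, $c$ and $C$ denote positive absolute constants which may change from line to line. Until the proof of Theorem \ref{thm:main} they do not depend on $C_0,\dots,C_3$. Since $C_0$ is chosen last, we may assume that $L$ is large in terms of all the other constants. In particular, $k$, $N$ and $1/\tau$ are at most $e^L$. We write $t_\pm=\max\{\pm t,0\}$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. We use the following known results.

\begin{itemize}
\item[(F1)] (KLS inequality \cite[Theorem 1.1]{BKL}.) If $X$ has a log-concave density on $\R^n$, then $\Var f(X)\le C\|\operatorname{Cov}X\|_{\rm op}\,\E|\nabla f(X)|^2$ for every locally Lipschitz $f$ with $f(X)\in L^2$.

\item[(F2)] (Concentration, which follows from (F1) by \cite{GM}.) If $\nu$ is isotropic and log-concave, $t\ge1$ and $\nu(A)\ge e^{-t}$, then $\nu(A+CtB)\ge1-e^{-t}$.

\item[(F3)] (Pr\'ekopa \cite{Pre}.) Log-concavity is preserved by linear images and independent sums. If $X$ is log-concave and $f$ is concave, then $t\mapsto P(f(X)\ge t)$ is log-concave.

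\item[(F4)] (See \cite[Sec.~5]{LV}.) A real log-concave variable $\zeta$ with mean $0$ and variance $1$ has density at most $1$, and $\E\zeta^4\le C$. By H\"older's inequality, $\E|\zeta|\ge c_*$ for an absolute constant $c_*>0$.

\item[(F5)] (Strassen \cite{Str}.) Let $\pi,\pi'$ be finite measures of equal mass with $\pi(A)\le\pi'(A+tB)+\delta$ for all closed $A$. Then they have a coupling which gives mass at most $\delta$ to the pairs at distance greater than $t$.
\end{itemize}

\begin{proofof}{Proposition \ref{prop:inner}}
Consider an iteration in which $bB\subseteq\Delta$. Each replacement in step 3) multiplies $|p|$ by $(1-\kappa+\kappa^2)^{1/2}\le e^{-\kappa/4}$, so all evaluated points lie in $\Delta$. After one or more replacements we have $V(p)<\min_{i,\pm}V(\pm be_i)$. By quasi-concavity, $p$ is then outside the convex hull of the points $\pm be_i$. Hence $|p|\ge b/\sqrt k$ at all times. There are therefore $O(k^3\log k)$ replacements and $O(k^4\log k)$ evaluations per iteration, which gives the stated count.

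When step 3) ends, all its test points have $V\ge V(p)-4\eta$. By quasi-concavity the same holds on the disc
$$\big\{(1-\kappa)p+w:\ w\perp p,\ |w|\le\sqrt{\kappa/k}\,|p|\big\},$$
which lies in their convex hull. Let $a\in\Delta\cap B$ be a discarded point, that is, $\ip\omega a>1/(2k)$. Then $1/(4k)\le\ip\omega{a-p}\le1$. Put
$$t=\frac{\kappa|p|}{\ip\omega{a-p}},\qquad a'=p-t(a-p).$$
The component of $a'$ along $\omega$ is $(1-\kappa)|p|$. Its orthogonal component has length at most $t\le4k\kappa|p|=\sqrt{\kappa/k}\,|p|$. So $a'$ lies in the disc. Moreover, $p=(a'+ta)/(1+t)$ and $t\ge\kappa b/\sqrt k=1/(64k^{9/2})$.

In case (a), concavity gives $V(a)\le V(p)+4\eta/t$. In case (b) we have $V(a')\ge V(p)$, and explicit quasi-concavity rules out $V(a)>V(p)$. Since $V(p)\le F+\eta$, in both cases $V(a)\le F+\eta_1$.

A cut obtained from step 1) discards no point of $\Delta$. Each shallow cut in step 4) multiplies the volume of the ellipsoid by at most $e^{-c/k}$ \cite[Sec.~3.3]{GLS}. The initial volume is at most $2^k$, and a translate of $e^{-3L}\Delta$ has volume $e^{-3Lk}/k!\ge e^{-4Lk}$. For large $C_1$, some point of each such translate in $\Delta$ is therefore discarded.
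\end{proofof}

In the proofs of Propositions \ref{prop:hull}--\ref{prop:drift} and of the two lemmas, $\nu$ is isotropic and log-concave, and $\nu(K)\ge e^{-L}$. We first show that conditioning on $K$ moves a sample by a distance which does not depend on $n$.\smallskip

\begin{lemma}\label{lem:coupling}
There is a coupling of $X\sim\nu$ and $X'\sim\nu(\,\cdot\mid K)$ with $P(|X-X'|>CjL)\le e^{-jL}$ for all integers $j\ge1$. Consequently $\E|X-X'|^2\le CL^2$ and $|u|\le CL$. The vector $w:=X-X'+u$ has mean zero and $\E|w|^2\le CL^2$.
\end{lemma}
\begin{proofhere}
We couple in stages. Before stage $j$, let $\pi$ and $\pi'$ be the parts of $\nu$ and $\nu(\,\cdot\mid K)$ which are still uncoupled. They have equal mass, and both are at most $e^L\nu$.

If $\pi(A)>e^{-jL}$, then $\nu(A)\ge e^{-(j+1)L}$. By (F2), the complement of $A+CjLB$ has $\nu$-measure at most $e^{-(j+1)L}$, and hence $\pi'$-measure at most $e^{-jL}$. So $\pi(A)\le\pi'(A+CjLB)+e^{-jL}$. This inequality is trivial if $\pi(A)\le e^{-jL}$.

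Apply (F5), keep the pairs at distance at most $CjL$, and pass the remaining mass, at most $e^{-jL}$, to the next stage. The sum of the retained parts is the required coupling. The moment bounds follow by summing over $j$ and from $u=\E(X'-X)$.
\end{proofhere}

\begin{proofof}{Proposition \ref{prop:hull}}
Couple each $Z_i$ with $Z_i'\in K$ as in Lemma \ref{lem:coupling}, independently, and put $w_i=Z_i-Z_i'+u$. For a block of $m$ indices, symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give
$$\E\sup_{|\omega|=1}\Big|\frac1m\sum_{i\in{\rm block}}\ip\omega{w_i}_--\E\ip\omega w_-\Big|\le4\sqrt{\frac{\E|w|^2}m}\le\frac{CL}{\sqrt m}.$$
With $m=\lceil CL^2\rceil$, the supremum is at most $c_*/4$ with probability at least $1/2$. For large $C_1$ there are at least $\log_2(2L^2)$ disjoint blocks, so this happens for some block with probability at least $1-L^{-2}/2$. By Chebyshev's inequality, $\max_i|w_i|\le e^L/32$ with probability at least $1-L^{-2}/2$. Assume that both events occur.

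Let $H$ be the support function of the compact convex set $K-u-z(\Delta)$. This set contains $K-u$, the origin and all the points $-w_i$. Since $X'-u$ and $w$ have mean zero, for every unit vector $\omega$,
\begin{align*}
H(\omega)&\ge\E\ip\omega{X'-u}_+=\tfrac12\E|\ip\omega{X'-u}|,\\
H(\omega)&\ge\frac1m\sum_{i\in{\rm block}}\ip\omega{w_i}_-\ge\tfrac12\E|\ip\omega w|-\frac{c_*}4.
\end{align*}
Add these inequalities and use $X=(X'-u)+w$ and (F4). This gives $H(\omega)\ge c_*/8$. With $r=c_*/48$ we conclude that
\begin{equation}\label{eq:ball}
6rB\subseteq K-u-z(\Delta).
\end{equation}

Next, by (F4) the centered variable $\ip\omega{X'-u}$ has density at most $e^L$. Its mean absolute value is therefore at least $e^{-L}/4$, and the mean of its positive part is at least $e^{-L}/8$. Comparing support functions again,
\begin{equation}\label{eq:smallball}
u+\tfrac18e^{-L}B\subseteq K.
\end{equation}

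Now let $|d|\le3r$. By (\ref{eq:ball}) there is $a^*\in\Delta$ with $y^*:=z(a^*)+u+2d\in K$. For any $a\in\Delta$ we can write $z(a)+u=y+w'$, where
$$y=\sum_ia_iZ_i'+\Big(1-\sum_ia_i\Big)u\in K,\qquad w'=\sum_ia_iw_i,\qquad |w'|\le\frac{e^L}{32}.$$
Put $\lambda=e^{-2L}$. Then $\frac12a^*+\lambda a\in\Delta$, and
$$z\big(\tfrac12a^*+\lambda a\big)+u+d=\tfrac12y^*+\lambda y+\big(\tfrac12-\lambda\big)\Big(u+\frac{\lambda w'}{1/2-\lambda}\Big).$$
The last point belongs to $K$ by (\ref{eq:smallball}), so the right-hand side is a convex combination of points of $K$. The required translate is $\frac12a^*+\lambda\Delta$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:score}}
Consider a match in which $X_1$ is also drawn from $\nu$. Given $Z=(Z_1,\dots,Z_k)$, the scores $F$ and $\tilde F$ are independent and identically distributed. Hence $\E s(X_1)=\E\xi=0$. The outcome depends on $X_1,\dots,X_N$ only through $\bar X$, so $\E[\xi\mid X_i]=s(X_i)$ for every $i$. These are mutually orthogonal projections of $\xi$, and Bessel's inequality gives $N\E s(X_1)^2\le1$.

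Put $v=2u$ and $I=(1+\xi)/2$. By the same symmetry,
\begin{equation}\label{eq:sym}
\E\big[s(X_1)\ip u{X_1}\big]=\E\big[I\ip v{\bar X}\big].
\end{equation}
We bound the right-hand side in five steps.

{\it Step 1: typical averages.} Define the bounded convex set
$$G=\big\{x\in\Theta:\ \operatorname{dist}(x+u,K)\le r,\ |\ip vx|\le r|v|/2\big\}.$$
Couple each $X_i$ as in Lemma \ref{lem:coupling}. Then $\bar X+u$ differs from a point of $K$ by an average of $N$ independent copies of $w$. Also, $\E\ip v{\bar X}^2=|v|^2/N$. Therefore
\begin{equation}\label{eq:G}
P(\bar X\notin G)\le CL^2/N\le1/20.
\end{equation}

Call $Z$ \emph{good} if it has the property in Proposition \ref{prop:hull}. Let $Z$ be good, $x\in G$ and $|d|\le2r$. Choose $|d'|\le r$ with $x+u+d'\in K$, and apply that property to $d-d'$. Taking midpoints, we obtain
\begin{equation}\label{eq:star}
\tfrac12\big(x+v+d+z(a)\big)\in K\quad\mbox{for all $a$ in a translate of $e^{-2L}\Delta$ contained in $\Delta$}.
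\end{equation}
If $|v|\le2r$, we could take $d=-v$. Proposition \ref{prop:inner} would then give $F\ge q_\alpha-\eta_1\ge q'$ whenever $Z$ is good and $\bar X\in G$. This is impossible in an active state, so $|v|>2r$.

{\it Step 2: a height function.} In Steps 2--4 we condition on a good $Z$ and on $\tilde F=t$, where $t<q'$. This does not change the distribution of $(X_1,\dots,X_N)$. Consider the convex sets
\begin{align*}
A&=\big\{x\in G:\ U\big(\tfrac12(x+z(a))\big)\ge t-\eta\mbox{ for some }a\in\Delta\big\},\\
\Gamma&=\{\lambda(v+d):\ \lambda\ge0,\ |d|\le r\},
\end{align*}
and define
$$h(x)=\sup\{\lambda\in\R:\ x-\lambda v\in A+\Gamma\}.$$
If $A$ is empty, then $h=-\infty$. Suppose that it is not. The cone $\Gamma$ contains $y+(|y|/r)v$ for every $y$, and $\ip v\cdot$ is bounded below on $A+\Gamma$. It follows that $h$ is finite and $(1/r)$-Lipschitz. It is concave because $A+\Gamma$ is convex, and it satisfies $h(x+\lambda v)=h(x)+\lambda$.

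We claim that, when $\bar X\in G$,
\begin{equation}\label{eq:sandwich}
h(\bar X)<0\ \Rightarrow\ F<t,\qquad\qquad h(\bar X)>1/N\ \Rightarrow\ F>t.
\end{equation}
The first implication holds because $F\ge t$ implies $\bar X\in A$.

For the second, write $\bar X=x_0+\lambda(v+d)$ with $x_0\in A$, $|d|\le r$ and $\lambda>1/N$. Both $\bar X$ and $x_0$ are in $G$, so $\lambda(|v|-r)\le r$, and hence $\lambda<1$. Let $a_0\in\Delta$ witness that $x_0\in A$, and let $a$ range over the translate given by (\ref{eq:star}) for $x_0$ and $d$. Then
$$\tfrac12\big(\bar X+z((1-\lambda)a_0+\lambda a)\big)=(1-\lambda)\,\tfrac12\big(x_0+z(a_0)\big)+\lambda\,\tfrac12\big(x_0+v+d+z(a)\big).$$
The two points on the right have values at least $t-\eta$ and $q_\alpha$, respectively. In case (a), the point on the left has value at least $t-\eta+\lambda(q_\alpha-t)>t+\eta_1$. In case (b), its value exceeds $t=t+\eta_1$, because $q_\alpha>t$. Thus $V>t+\eta_1$ on a translate of $\lambda e^{-2L}\Delta$ in $\Delta$. As $\lambda>e^{-L}$, Proposition \ref{prop:inner} gives $F>t$. This proves (\ref{eq:sandwich}).

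{\it Step 3: integration by parts.} We use the construction of Stein kernels from a Poincar\'e inequality, due to Courtade, Fathi and Pananjady \cite{CFP}. By (F1), for Lipschitz $f$,
$$\big|\E[f(X)\ip vX]\big|\le C|v|\,\big(\E|\nabla f(X)|^2\big)^{1/2}.$$
The Riesz representation theorem gives a vector field $S$ with $\E|S(X)|^2\le C|v|^2$ and
$$\E[f(X)\ip vX]=\E\ip{\nabla f(X)}{S(X)}$$
for all Lipschitz $f$. Taking $f$ linear shows that $\E S(X)=v$. So $\bar S=\frac1N\sum_iS(X_i)$ satisfies $\E|\bar S-v|^2\le CL^2/N$. Applying the identity in each variable $X_i$ and summing, we get
\begin{equation}\label{eq:stein}
N\,\E[f(\bar X)\ip v{\bar X}]=\E\ip{\nabla f(\bar X)}{\bar S}.
\end{equation}

Take $f=\min\{1,Nh_+\}$, and put $p=P(0\le h(\bar X)\le1/N)$. Almost everywhere $\ip{\nabla h}v=1$ and $|\nabla h|\le1/r$, so
$$\ip{\nabla h(\bar X)}{\bar S}\ge1-\frac{|\bar S-v|}r\ge\frac12-\frac{|\bar S-v|^2}{2r^2}.$$
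Hence (\ref{eq:stein}) is at least $Np/2-CL^2$. This is also true if $A$ is empty, since then $f=0$ and $p=0$.

By (\ref{eq:G}) and (\ref{eq:sandwich}), $I=f(\bar X)$ outside an event of probability at most $p+CL^2/N$. The Cauchy--Schwarz inequality gives
$$N\big|\E[(I-f(\bar X))\ip v{\bar X}]\big|\le|v|\sqrt{Np+CL^2}\le\frac{Np}4+CL^2.$$
Therefore
\begin{equation}\label{eq:gain}
N\,\E\big[I\ip v{\bar X}\ \big|\ Z,\ \tilde F=t\big]\ge\frac{Np}4-CL^2.
\end{equation}

{\it Step 4: a lower bound on $p$.} Call $t$ \emph{central} if both $P(F\ge t\mid Z)$ and $P(F\le t\mid Z)$ are at least $1/4$. We show that $p\ge c/\sqrt N$ for central $t$. We may assume that $p<1/10$.

Put $\Psi(y)=P(h(\bar X)\ge y)$. By (\ref{eq:G}) and (\ref{eq:sandwich}), $\Psi(0)\ge1/5$ and $P(h(\bar X)\le1/N)\ge1/5$. In particular $A$ is not empty, and $\Psi(0)\le9/10$. The vector $\bar X$ is log-concave with covariance $1/N$ times the identity, so (F1) gives $\Var h(\bar X)\le C/N$. Together with $\Psi(0)\ge1/5$, Chebyshev's inequality gives $\Psi(-y_0)\ge19/20$ for $y_0=C/\sqrt N$. Since $\log\Psi$ is concave by (F3),
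$$\log\frac{\Psi(1/N)}{\Psi(0)}\le\frac1{Ny_0}\log\frac{\Psi(0)}{\Psi(-y_0)}\le-\frac c{\sqrt N}.$$
Hence $p\ge\Psi(0)-\Psi(1/N)\ge c/\sqrt N$.

{\it Step 5: averaging.} Given $Z$, the score $\tilde F$ has the same distribution as $F$, so it is central with probability at least $1/2$. The event that $Z$ is not good or $\tilde F\ge q'$ has probability at most $2L^{-2}$. On that event, the left-hand side of (\ref{eq:gain}) is at least $-\sqrt N|v|\ge-CL\sqrt N$. Altogether,
$$N\,\E\big[I\ip v{\bar X}\big]\ge c\sqrt N-CL^2-C\sqrt N/L.$$
For large $C_1$ and $L$, this is at least $c\sqrt N/2$. The claim follows from (\ref{eq:sym}).
\end{proofof}

To prove Proposition \ref{prop:drift} we need two properties of the proposal. The first controls its effect on $\nu(K)$. The second says that its effect on the mean of any bounded function is almost linear in $Y$. For the latter we apply the Poincar\'e inequality twice, a device familiar from second-order concentration \cite{BCG}.\smallskip

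\begin{lemma}\label{lem:channel}
Let $X$ and $Y$ be as in (\ref{eq:prop}), and put $\ell=\nu_Y(K)/\nu(K)$.
\begin{itemize}
\item[(i)] $\E\ell=1$, $\ \E[(\ell-1)Y]=\tau u$, $\ \E[\ell-1-\log\ell]\le C\tau L^2$ and $\|\ell-1\|_2\le CL\sqrt\tau$.
\item[(ii)] Let $s$ be bounded with $\E s(X)=0$, and put $\beta=\E[s(X)X]$. Then $|\beta|\le\|s(X)\|_2$ and
$$\big\|\E[s(X)\mid Y]-\ip\beta Y\big\|_2\le C\tau\|s(X)\|_2.$$
\end{itemize}
\end{lemma}
\begin{proofhere}
(i) Take the coupling of Lemma \ref{lem:coupling}, independent of $g$. Let $f$ and $f'$ be the densities of $Y$ and of $\tau X'+\sqrt\tau g$. By Bayes' rule, $\ell=f'(Y)/f(Y)$, and $f'\le e^Lf$. The first two identities follow. By joint convexity of relative entropy,
$$\E[\ell-1-\log\ell]=\int f\log\frac f{f'}\le\frac\tau2\,\E|X-X'|^2\le C\tau L^2.$$

Let $\Omega$ be the event $|X-X'|\le CL$, with $C$ such that $P(\Omega^c)\le e^{-2L}$. Split $f=f_0+f_1$ and $f'=f_0'+f_1'$ into the contributions of $\Omega$ and $\Omega^c$. Two Gaussians with means $\tau x$, $\tau x'$ and covariance $\tau$ times the identity have chi-square divergence $e^{\tau|x-x'|^2}-1$. The Cauchy--Schwarz inequality and $\tau L^2\le1$ therefore give
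$$\int\frac{(f_0'-f_0)^2}f\le\int\frac{(f_0'-f_0)^2}{f_0}\le\E\big[1_\Omega\,(e^{\tau|X-X'|^2}-1)\big]\le C\tau L^2.$$
Since $f_1'\le e^Lf$ and $f_1\le f$, we also have $\int(f_1'-f_1)^2/f\le(e^L+1)e^{-2L}\le2\tau$. The bound on $\|\ell-1\|_2$ follows.

(ii) The bound on $|\beta|$ follows from isotropy. The covariance of $Y$ is $\tau(1+\tau)$ times the identity, and $\E[s(X)Y]=\tau\beta$. So
$$\zeta(Y):=\E[s(X)\mid Y]-\frac{\ip\beta Y}{1+\tau}$$
is orthogonal to all affine functions of $Y$. The function $\zeta$ has at most linear growth, and $\bar\zeta(x):=\E\zeta(\tau x+\sqrt\tau g)$ is smooth. Differentiating the Gaussian density,
$$\nabla\bar\zeta(x)=\sqrt\tau\,\E[\zeta(\tau x+\sqrt\tau g)\,g],\qquad\nabla^2\bar\zeta(x)=\tau\,\E[\zeta(\tau x+\sqrt\tau g)(gg^\top-{\rm Id})].$$
For a symmetric matrix $Q$ we have $\Var(g^\top Qg)=2\|Q\|_{\rm F}^2$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. By duality, $\E\|\nabla^2\bar\zeta(X)\|_{\rm F}^2\le2\tau^2\|\zeta(Y)\|_2^2$. Moreover,
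$$\E\nabla\bar\zeta(X)=\E[\zeta(Y)(Y-\tau X)]=-\tau\,\E[\zeta(Y)X],$$
which has norm at most $\tau\|\zeta(Y)\|_2$.

Applying (F1) to each partial derivative of $\bar\zeta$ gives $\E|\nabla\bar\zeta(X)|^2\le C\tau^2\|\zeta(Y)\|_2^2$. Applying it to $\bar\zeta$, which has mean zero, gives $\|\bar\zeta(X)\|_2\le C\tau\|\zeta(Y)\|_2$. Finally,
$$\|\zeta(Y)\|_2^2=\E[s(X)\zeta(Y)]=\E[s(X)\bar\zeta(X)]\le C\tau\|s(X)\|_2\|\zeta(Y)\|_2.$$
Thus $\|\zeta(Y)\|_2\le C\tau\|s(X)\|_2$. Removing the factor $1/(1+\tau)$ adds at most $\tau|\beta|$.
\end{proofhere}

\begin{proofof}{Proposition \ref{prop:drift}}
Let $\chi\in[0,1]$ be the probability of acceptance given $Y$. Since $\ell-1-\log\ell\ge0$, Lemma \ref{lem:channel}(i) gives
\begin{equation}\label{eq:d1}
\E\log\nu^+(K)-\log\nu(K)=\E[\chi\log\ell]\ge\E[\chi(\ell-1)]-C\tau L^2.
\end{equation}
Let $s$ be as in Proposition \ref{prop:score}, and put $\beta=\E[s(X)X]$. Then $|\beta|\le N^{-1/2}$ and $\ip\beta u\ge cN^{-1/2}$. Given $Y$, the matches are independent with mean $\E[s(X)\mid Y]$. By Lemma \ref{lem:channel}(ii),
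$$\bar\xi=\ip\beta Y+R_1+R_2,$$
where $R_1$ is a function of $Y$ with $\|R_1\|_2\le C\tau/\sqrt N$, and $R_2=\bar\xi-\E[\bar\xi\mid Y]$.

Clipping to $[0,1]$ is $1$-Lipschitz, and it changes $\frac12+y$ by $(|y|-\frac12)_+$. Using also $(|y|-\frac14)_+\le y^2$, we obtain
$$\big|\chi-\tfrac12-\gamma\ip\beta Y\big|\le\gamma|R_1|+\gamma^2\ip\beta Y^2+\E\big[(\gamma|R_2|-\tfrac14)_+\ \big|\ Y\big].$$
By Hoeffding's inequality, the last term is at most $4\gamma e^{-M/(32\gamma^2)}\le4\gamma L^{-12}\le\tau$. By (F3) and (F4), $\|\ip\beta Y^2\|_2\le C\tau/N$. Hence
$$\big\|\chi-\tfrac12-\gamma\ip\beta Y\big\|_2\le CC_2^2L^4\tau.$$
Lemma \ref{lem:channel}(i) and the Cauchy--Schwarz inequality now give
$$\E[\chi(\ell-1)]\ge\gamma\tau\ip\beta u-CC_2^2L^5\tau^{3/2}\ge\big(cC_2-CC_2^2C_3^{-1/2}\big)\tau L^2.$$
Choosing first $C_2$ and then $C_3$ large makes (\ref{eq:d1}) at least $\tau L^2$.
\end{proofof}

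\begin{proofof}{Theorem \ref{thm:main}}
Consider one run, with states $\nu_0=\mu,\nu_1,\dots,\nu_T$. Let $j^*$ be the first $j<T$ for which $\nu_j$ is not active, and put $j^*=T$ if there is none. By Proposition \ref{prop:drift} and optional stopping,
$$\E\big[-\log\nu_{j^*}(K)+\tau L^2j^*\big]\le-\log\mu(K)\le L/10.$$
The variable in brackets is nonnegative. It is at least $L$ if $j^*=T$ or $\nu_{j^*}(K)<e^{-L}$. So, with probability at least $9/10$, neither of these occurs.

In that case the algorithm plays $M$ matches from a state with $P(\tilde F\ge q')\ge L^{-2}$. One of them produces a report of at least $q'$ with probability at least $1-e^{-M/L^2}\ge9/10$. Each run therefore obtains such a report with probability at least $3/4$, and some run does so with probability at least $\rho$. Then $U(\hat\theta)\ge q'-\eta$. This gives (\ref{eq:value}), because $Nk^{9/2}\le CL^{14}$ and $L\le C\log(2/\alpha)$.

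One run calls Algorithm I $2TM\le CL^{13}\log L$ times. Each call makes at most $CL^{13}\log^7L$ evaluations. This gives (\ref{eq:count}). When $\eta=0$, every use of the reports in Fig.~\ref{fig:alg} is a comparison.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:noise}}
Apply Theorem \ref{thm:main} with confidence $(1+\rho)/2$ and $\eta=\epsilon/(C\log^{14}(2/\alpha))$. Let $Q$ be the resulting bound on the number of evaluations. Implement each evaluation as the mean of
$$\Big\lceil\frac{2\sigma^2}{\eta^2}\log\frac{4Q}{1-\rho}\Big\rceil$$
fresh simulations. If this mean were clipped to $[U(\theta)-\eta,U(\theta)+\eta]$, the reports would satisfy Assumption \ref{as:1}. By the sub-Gaussian tail bound and a union bound, the clipped and unclipped executions coincide with probability at least $1-(1-\rho)/2$. The total number of simulations is at most $Q$ times the batch size, which gives the stated bound.
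\end{proofof}

\begin{proofof}{Corollary \ref{cor:kl}}
The function $\Lambda(t)=-\log\mu(U\ge t)$ is convex by (F3). Since $\mu(\Lambda(U)\ge y)\le e^{-y}$ for all $y\ge0$, we have $\int e^{\Lambda(U)/2}d\mu\le2$. Jensen's inequality and the variational formula for relative entropy give
$$\Lambda\Big(\int U\,d\pi\Big)\le\int\Lambda(U)\,d\pi\le2D+2\log2.$$
So $\mu(U\ge\int U\,d\pi)\ge\frac14e^{-2D}$, as required.
\end{proofof}

The proof of Theorem \ref{thm:sections} has its own notation and uses three further results. The passage from a width to a linear operator through (F6) is a standard method of the local theory of normed spaces \cite{Pis}.

\begin{itemize}
\item[(F6)] (Pisier's $K$-convexity bound \cite[Ch.~2]{Pis}.) Let $x(g)$ be a function of a standard Gaussian vector, with values in the unit ball of a normed space of dimension at most $d$, where $d\ge2$. Then its linear part $\sum_ig_i\E[g_ix(g)]$ has expected norm at most $C\log d$.

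\item[(F7)] (Sudakov minoration \cite[Theorem 3.18]{LT}.) If a subset $R$ of a Euclidean space cannot be covered by fewer than $m$ balls of radius $\delta$, then $\E\sup_{y\in R}\ip gy\ge c\,\delta\sqrt{\log m}$.

\item[(F8)] (Vaaler \cite{Vaa}.) Every $n$-dimensional central section of $[-1,1]^{2n}$ has volume at least $2^n$.
\end{itemize}

\begin{proofof}{Theorem \ref{thm:sections}}
Fix $d\ge2$ and $\alpha$, and let $n$ be large in terms of both. Let $A$ be an $n\times2n$ standard Gaussian matrix. Put $W=\ker A$, which we identify with $\R^n$, and $\Theta=W\cap[-1,1]^{2n}$. Give $W$ the inner product $(x,y)=\frac1{2n}\sum_ix_iy_i$, so that $\Theta$ lies in its unit ball. The criterion is $U(x)=(g,x)$, where $g$ is standard Gaussian for this inner product.

{\it Step 1: choice of $A$.} Put $\delta=1/100$. We show that $A$ can be chosen, of full rank, with the following property:
\begin{itemize}
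\item[(P)] For all $j\le d$ and all orthonormal $f_1,\dots,f_j\in W$, the $2n$ points $(f_1(i),\dots,f_j(i))\in\R^j$ cannot be covered by $2^j$ balls of radius $\delta\sqrt j$.
\end{itemize}
Suppose that (P) fails. Let $F$ be the matrix with columns $f_l/\sqrt{2n}$, so that $F^\top F={\rm Id}$ and $AF=0$. Replacing each point by the center of its ball shows that $F$ is within Frobenius distance $\delta\sqrt j$ of a matrix with at most $2^j$ distinct rows.

There are at most $2^{2nj}$ ways of grouping the rows into $2^j$ classes. For each grouping, the matrices with equal rows in each class form a space of dimension at most $j2^j$. Its ball of radius $2\sqrt j$ has a $\delta\sqrt j$-net whose size is bounded by a number $C(d)$ independent of $n$. For each net point which is within $2\delta\sqrt j$ of a matrix with orthonormal columns, fix one such matrix $F^\circ$. This gives a family of at most $4^{nj}C(d)$ matrices, independent of $A$, and one of them satisfies $\|F-F^\circ\|_{\rm F}\le4\delta\sqrt j$.

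With probability tending to one, $\|A\|_{\rm op}\le3\sqrt n$, and then $\|AF^\circ\|_{\rm F}\le12\delta\sqrt{nj}$. But each $AF^\circ$ is a standard Gaussian vector in $\R^{nj}$, so it is this small with probability at most $(12\delta\sqrt e)^{nj}$. Since $48\delta\sqrt e<1$, a union bound shows that (P) holds with probability tending to one. Fix such an $A$.

{\it Step 2: low-dimensional sections have small width.} Let $E\subseteq W$ be a linear subspace of dimension at most $d$. On $E$ the criterion depends only on the projection $g_E$ of $g$. Let $x(g_E)$ be a maximizer of $U$ on $E\cap\Theta$, and let $Qg_E$ be its linear part, where $Q:E\to E$. Then
$$\E\max_{E\cap\Theta}U=\operatorname{tr}Q,\qquad\E\|Qg_E\|_\infty\le C\log d,$$
the second bound by (F6).

Let $s_1\ge s_2\ge\dots$ be the singular values of $Q$. We can write $Qg_E=\sum_ls_lg_lf_l$, with orthonormal $f_l\in E$ and independent standard Gaussians $g_l$. The expected norm of this sum is even and convex in each $s_l$, and hence nondecreasing in each $s_l\ge0$. By (P) and (F7),
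$$C\log d\ \ge\ s_j\,\E\Big\|\sum_{l\le j}g_lf_l\Big\|_\infty\ \ge\ c\,s_j\,j.$$
Summing over $j$,
\begin{equation}\label{eq:width}
\E\max_{E\cap\Theta}U\le\sum_js_j\le C\log^2d.
\end{equation}

{\it Step 3: the quantile is large.} A ball of radius $1/6$ for $(\cdot,\cdot)$ has ordinary $n$-dimensional volume at most $(\sqrt{4\pi e}/6)^n\le1$. Draw $m=\lfloor1/(40\alpha)\rfloor$ independent uniform points $\theta_i$ of $\Theta$. By (F8), they are pairwise at distance at least $1/6$ with probability at least $1-m^22^{-n}$.

Given such points, $\max_iU(\theta_i)$ is a $1$-Lipschitz function of $g$, and its mean is at least $c\sqrt{\log m}$ by (F7). By Gaussian concentration, for small $\alpha$ and large $n$ we have $\max_iU(\theta_i)\ge c\sqrt{\log(1/\alpha)}$ with overall probability at least $39/40$. On the other hand, $\max_iU(\theta_i)>q_\alpha$ with probability at most $m\alpha\le1/40$. Therefore
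\begin{equation}\label{eq:quant}
P\big(q_\alpha\ge c\sqrt{\log(1/\alpha)}\big)\ge19/20.
\end{equation}

For a nonconstant linear criterion on a convex body, $\Theta(0,\alpha)=\{U\ge q_\alpha\}$. By (\ref{eq:width}), (\ref{eq:quant}) and Markov's inequality, $E$ meets this set with probability at most
$$\frac1{20}+\frac{C\log^2d}{\sqrt{\log(1/\alpha)}}.$$
Take $d=\lfloor\exp(c'\log^{1/4}(1/\alpha))\rfloor+1$, with $c'$ a small absolute constant. For small $\alpha$ the last bound is at most $1/10$. Every affine subspace of dimension at most $d-1$ lies in such an $E$, which completes the proof.
\end{proofof}

\end{document}
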